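# Convex Calibration Dimension under Label Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex calibration dimension of a loss matrix is the least number of real-valued functions that a consistent convex surrogate method must learn. We ask what becomes of this number when each training label is randomized before the learner sees it, as in local label differential privacy. We relate the answer to a deterministic query complexity. For every loss matrix, a $d$-dimensional calibrated convex surrogate for sufficiently private labels yields a procedure that finds a near-optimal prediction from $d$ adaptively chosen expectations. Conversely, procedures whose queries vary continuously yield convex surrogates for every invertible noise channel.

As an application, we show that $n$-class classification with a reject option has dimension $\Theta(\ln n/\ln\ln n)$ under randomized response, at every privacy level $0<\varepsilon\le 0.99\ln n$. The same holds for 0-1 classification when some class has probability at least $0.9$, a problem that needs one output with clean labels. No mechanism does better once $\varepsilon\le(\ln n)^{-8}$. At $\varepsilon=3.4$, however, we construct a mechanism under which $O(\sqrt{\ln n})$ outputs suffice for the latter problem.

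**Keywords:** Calibrated surrogates, convex calibration dimension, label noise, local differential privacy, reject option, adaptive linear queries.

## 1 Introduction

Many multiclass problems admit consistent convex surrogates with far fewer outputs than classes. Ramaswamy and Agarwal (2016) measured this by the *convex calibration dimension* (CC dimension) of a loss matrix. Some savings come from low rank, and are achieved by affine surrogates. Others are nonlinear. For example, the absolute loss $|u-y|$ finds a majority class among any number of classes with a single output.

Suppose now that each label passes through a known noise channel before training. An affine surrogate can be corrected for an invertible channel without losing convexity, so the first kind of saving survives. In this paper we ask how much of the second kind survives.

The absolute loss works because each label has its curvature in a different place. Strongly randomized labels must all have nearly the same curvature. We show that a convex surrogate is then no more powerful than a procedure that asks for $d$ expectations of the label distribution, one after another. We also show how a convex surrogate can carry out such a procedure. For 0-1 classification when some class has probability at least $0.9$, the outcome is as follows.

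| Training labels | CC dimension |
|---|---|
| Clean | $1$ |
| Any invertible channel | $O(\ln n/\ln\ln n)$ |
| Randomized response, $0<\varepsilon\le0.99\ln n$ | $\Theta(\ln n/\ln\ln n)$ |
| Any $\varepsilon$-private channel, $\varepsilon\le(\ln n)^{-8}$ | $\Omega(\ln n/\ln\ln n)$ |
| A suitably designed $3.4$-private channel | $O(\sqrt{\ln n})$ |

The three middle rows also hold for classification with a reject option, at every fixed rejection cost and with no assumption on the label distribution.

### 1.1 Related Work

Ramaswamy and Agarwal (2016) bounded the CC dimension above by the affine dimension of the loss matrix, and below through feasible subspaces. Finocchiaro et al. (2021) strengthened the lower bound using flats, and Zhang (2026a,b) applied the feasible subspace bound to the F1 and Jaccard losses. These arguments examine one label distribution at a time. For the abstain loss with cost $1/2$ they cannot give more than $2$, with or without noise (Section 4.2).

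For the abstain loss with clean labels and cost at most $1/2$, Ramaswamy et al. (2018) gave a surrogate of dimension $\lceil\log_2n\rceil$. Finocchiaro et al. (2020) proved lower bounds for polyhedral embeddings of this loss. Nueve et al. (2024) studied 0-1 classification with a dominant class. They embedded $2^d$ classes in $d$ dimensions, and $d!$ classes under a dominance requirement that tightens with $d$.

Unbiased correction of surrogates for label noise was developed by Natarajan et al. (2013) and van Rooyen and Williamson (2018), who also gave conditions under which it preserves convexity. Learning from privatized labels has been studied mainly in terms of accuracy and sample size (Ghazi et al., 2021; Chua et al., 2026).

Expectation queries have long been connected with noise (Kearns, 1998), local privacy (Kasiviswanathan et al., 2011), and convex optimization (Feldman et al., 2017). General simulations of convex optimization use a number of queries that grows with the required optimization accuracy. Calibration places no bound on that accuracy, so we need a simulation whose query count depends only on $d$.

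We borrow several ideas. Comparing Bregman divergences is the basis of relative smoothness (Bauschke et al., 2017). Our search procedure combines tree search for heavy items (Cormode and Muthukrishnan, 2005) with the classical Christoffel-function bound on the mass of an atom. It must be deterministic and continuous; randomized adaptive search can be much faster (Indyk et al., 2011). We verify calibration through the strong indirect elicitation condition of Khurana et al. (2025).

### 1.2 Contributions of this Paper

- A construction of calibrated convex surrogates from continuous query schemes, for every invertible channel (Theorem 4).
- A lower bound for every loss matrix under private labels, in terms of adaptive query complexity (Theorem 9 and Corollary 10).
- Matching bounds for the abstain loss and for classification with a dominant class (Corollary 14).
- A private channel that needs almost quadratically fewer outputs than randomized response (Theorem 15).

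The lower bounds apply to all convex surrogates, including nonsmooth ones and those whose minima are not attained.

### 1.3 Organization

Section 2 sets up the problem. Section 3 gives the general bounds, and Section 4 applies them to classification. Section 5 lists what remains open. The longer proofs are in Section 6.

## 2 Preliminaries, Examples, and Background

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$, $\Delta_n$ for the probability simplex, $e_y$ for a standard basis vector, and $\mathbf 1$ for the all-ones vector. Inequalities and absolute values of vectors are entrywise. We take $n\ge3$, and surrogate dimensions are at least $1$.

### 2.2 Losses and Calibration

A loss matrix $L\in\mathbb R_+^{n\times k}$ has a column $\ell_t$ for each prediction $t\in[k]$. For $p\in\Delta_n$, put
$$\operatorname{opt}(p)=\operatorname*{argmin}_t\, p\cdot\ell_t,\qquad \operatorname{reg}(p,t)=p\cdot\ell_t-\min_{t'}p\cdot\ell_{t'}.$$
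A surrogate is a map $\psi:\mathcal C\to\mathbb R_+^n$ on a convex set $\mathcal C\subseteq\mathbb R^d$. It is convex if each component is. We write $\Lambda(p)=\inf_u p\cdot\psi(u)$.

**Definition 1 (Calibration; Ramaswamy and Agarwal, 2016).** Let $\mathcal P\subseteq\Delta_n$. The surrogate $\psi$ is *$(L,\mathcal P)$-calibrated* if some map $\operatorname{pred}:\mathcal C\to[k]$ satisfies
$$\inf\{p\cdot\psi(u):\operatorname{pred}(u)\notin\operatorname{opt}(p)\}>\Lambda(p)\qquad\forall p\in\mathcal P.$$

**Example 1 (Abstain loss).** Fix $\alpha\in(0,1)$. The loss $L^\alpha$ charges $0$ for the correct class, $1$ for a wrong class, and $\alpha$ for abstaining. Abstaining is optimal exactly when $\max_yp_y\le1-\alpha$.

**Example 2 (Dominant class).** Let $L^{0\text{-}1}$ be the 0-1 loss, and let $\mathcal P_\theta=\{p\in\Delta_n:\max_yp_y\ge\theta\}$ for $\theta\in(0,1)$. If $\theta>1/2$, then $\psi_y(u)=|u-y|$ with rounding is $(L^{0\text{-}1},\mathcal P_\theta)$-calibrated, since the dominant class is the unique median.

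### 2.3 Label Channels

A *channel* is a matrix $T\in\mathbb R_+^{m\times n}$ whose columns sum to one. The learner observes $o\in[m]$ with probability $T_{oy}$ when the true label is $y$. We call $T$ *invertible* if it has rank $n$, and *$\varepsilon$-private* if $T_{oy}\le e^\varepsilon T_{oy'}$ for all $o,y,y'$.

A surrogate $\phi:\mathcal C\to\mathbb R_+^m$ evaluated on observed labels has the same risk as $\psi=T^\top\phi$ evaluated on true labels. The function that must be convex is $\phi$, and the one that must be calibrated is $\psi$.

**Definition 2 (CC dimension under a channel).** $\operatorname{CCdim}_T(L,\mathcal P)$ is the least $d$ for which there are a convex set $\mathcal C\subseteq\mathbb R^d$ and a convex $\phi:\mathcal C\to\mathbb R^m_+$ such that $T^\top\phi$ is $(L,\mathcal P)$-calibrated. It is $\infty$ if there is no such $d$. We omit $\mathcal P$ when $\mathcal P=\Delta_n$.

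The identity channel gives the usual CC dimension. No channel gives less, because $T^\top\phi$ is convex.

**Example 3 (Randomized response).** The $n$-ary version of the mechanism of Warner (1965) has $m=n$ and
$$T_{oy}=\frac{1+(e^\varepsilon-1)\mathbf 1(o=y)}{n+e^\varepsilon-1}.$$
For $\varepsilon>0$ it is invertible and $\varepsilon$-private. It is also the standard model of symmetric label noise.

### 2.4 Adaptive Linear Queries

**Definition 3 (Query schemes).** A *scheme* with $J$ queries is a sequence of maps $c_j:\mathbb R^{j-1}\to\mathbb R^n$, $j\in[J]$. Its *answers* on $p\in\Delta_n$ are
$$a_j(p)=c_j\big(a_1(p),\dots,a_{j-1}(p)\big)\cdot p.$$
The scheme is *continuous* if all $c_j$ are continuous. It *determines* a function $g$ on $\Delta_n$ if $a(p)=a(p')$ implies $g(p)=g(p')$.

Let $Q_\gamma(L)$ be the least number of queries in a scheme that determines some $t:\Delta_n\to[k]$ with $\operatorname{reg}(p,t(p))\le\gamma$ for all $p$. Put $Q(L)=\max_{\gamma>0}Q_\gamma(L)$, which is at most $n-1$.

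We will use one topological fact. Suppose $a:\Delta_n\to\mathbb R^J$ is continuous, and a continuous $g$ is constant on the fibers of $a$. Then $g=\bar g\circ a$ for a bounded continuous $\bar g$ on $\mathbb R^J$. Indeed, $a$ is a quotient map onto its compact image, and the Tietze extension theorem applies.

## 3 Convex Calibration Dimension and Adaptive Queries

We first turn query schemes into surrogates (Section 3.1), and then surrogates into query schemes (Section 3.2).

### 3.1 Upper Bound

A *weighted query* is a pair $(f,\lambda)$ with $f\in\mathbb R^n$ and $\lambda:\Delta_n\to[0,1]$ continuous. We think of $f\cdot p$ as being read when $\lambda(p)=1$. Accordingly, $p$ and $p'$ *agree on* $(f,\lambda)$ if either $f\cdot p=f\cdot p'$, or both $\lambda(p)$ and $\lambda(p')$ are less than $1$.

**Theorem 4.** *Let $T$ be invertible and $\mathcal P$ closed. Let $(f_i,\lambda_i)$, $i\in[K]$, be weighted queries with at most $s$ nonzero weights at each $p$. Suppose that*

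1. *a continuous scheme with $J$ queries determines $\lambda_1,\dots,\lambda_K$, and*
2. *$\operatorname{opt}(p)=\operatorname{opt}(p')$ whenever $p,p'\in\mathcal P$ agree on all these weighted queries.*

*Then $\operatorname{CCdim}_T(L,\mathcal P)\le J+s$.*

Some procedures spend their effort at different stages on different inputs. The next lemma fits them into a fixed number of continuous queries.

**Lemma 5.** *Let $(f_i,\mu_i)$, $i\in[K]$, be weighted queries with $\sum_i\mu_i\le S$ on $\Delta_n$. Suppose $\mu_i(p)=\mu_i(p')$ whenever $p,p'$ agree on the first $i-1$ of them. Then there is a continuous scheme with $\lfloor2S\rfloor$ queries such that distributions with equal answers agree on all $K$ weighted queries.*

*Proof.* Let $\tau_i=2(\mu_1+\dots+\mu_i)$, and give step $i$ the open time interval $I_i(p)=(\tau_{i-1}(p),\tau_i(p))$. In round $j$ ask
$$\sum_i\operatorname{dist}\big(j,\mathbb R\setminus I_i(p)\big)\,f_i. \tag{1}$$
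This vector is continuous in $p$. If $\mu_i(p)=1$, then $I_i(p)$ contains an integer, and in that round the query is a positive multiple of $f_i$.

Suppose $p,p'$ have the same queries and answers before round $j$. We claim that if $\tau_{i-1}(p)\le j$, then they agree on the first $i-1$ weighted queries, and hence $\mu_i(p)=\mu_i(p')$. By induction on $i$, their first $i-1$ weights coincide. Each of those steps with weight $1$ was asked before round $j$, which proves the claim.

Thus (1) is the same for $p$ and $p'$, and so is a continuous function of the earlier answers. Taking $j=\lfloor2S\rfloor+1$ gives agreement on all $K$ weighted queries. ∎

### 3.2 Lower Bound

Call $\phi:\mathbb R^d\to\mathbb R_+^m$ *regular* if its components are smooth and strongly convex. For regular $\phi$ and $\psi=T^\top\phi$, the function $p\cdot\psi$ has a unique minimizer $u(p)$, which is continuous in $p$. We write $z(p)=\psi(u(p))$. For lower bounds it is enough to consider regular surrogates.

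**Lemma 6.** *Let $\mathcal P$ be closed, $\operatorname{CCdim}_T(L,\mathcal P)\le d$, and $\gamma>0$. There are a regular $\phi$ on $\mathbb R^d$ and a map $\operatorname{pred}:\mathbb R^d\to[k]$ with $\operatorname{reg}(p,\operatorname{pred}(u(p)))\le\gamma$ for all $p\in\mathcal P$.*

**Definition 7 (Blurred sets).** A nonempty compact convex set $X\subseteq\Delta_n$ is *$\eta$-blurred* by $T$ if $|T(x'-x'')|\le\eta\,Tx$ for all $x,x',x''\in X$.

An $\varepsilon$-private channel blurs $\Delta_n$ with $\eta=e^\varepsilon-1$. For $M\le n$, randomized response blurs
$$X_M=\{x\in\Delta_n:\max_yx_y\le1/M\}$$
with $\eta=(e^\varepsilon-1)/M$, which can be small even when $\varepsilon$ is large.

**Lemma 8.** *Let $\phi$ be regular, $X$ be $\eta$-blurred, and $p,x',x''\in X$. Let $W\in\mathbb R^{n\times d}$ be the Jacobian of $\psi$ at $u(p)$. For every $u\in\mathbb R^d$,*
$$\big|(x'-x'')\cdot\big(\psi(u)-z(p)-W(u-u(p))\big)\big|\le\eta\,p\cdot(\psi(u)-z(p)).$$

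*Proof.* The vector $D=\phi(u)-\phi(u(p))-\nabla\phi(u(p))(u-u(p))$ is nonnegative by convexity. The left side equals $|T(x'-x'')\cdot D|$, which is at most $\eta\,(Tp)\cdot D$. This equals the right side because $W^\top p=0$. ∎

**Theorem 9.** *Let $\phi$ be regular on $\mathbb R^d$, and let $X$ be $\eta$-blurred by $T$. Let $\gamma\in(0,1)$, and let $J>d$ be an integer with*
$$4\eta<\big(\gamma/(8J^4)\big)^{J/(J-d)}. \tag{2}$$
*There is a deterministic procedure that, given query access to any $x\in X$, makes at most $J-1$ adaptive linear queries and outputs a point of the form $u\big((1-\gamma)x+\gamma q\big)$ with $q\in X$.*

For $J=2d$, condition (2) reads $\eta<\gamma^2/(4d)^8$. It involves neither $n$ nor the conditioning of $\phi$.

**Corollary 10.** *Let $L\in[0,1]^{n\times k}$, let $T$ be $\varepsilon$-private, and let $d=\operatorname{CCdim}_T(L)$ be finite.*

1. *If $\gamma\in(0,1)$ and $e^\varepsilon-1<\gamma^2/(4d)^8$, then $Q_{3\gamma}(L)\le2d-1$.*
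2. *There is $\varepsilon_0>0$, depending only on $L$, such that $\varepsilon\le\varepsilon_0$ implies $d\ge Q(L)$.*

*Proof.* Apply Lemma 6 and then Theorem 9 with $X=\Delta_n$. A prediction with regret at most $\gamma$ at $(1-\gamma)x+\gamma q$ has regret at most $3\gamma$ at $x$. Taking $J=2d$ gives part 1.

For part 2, choose $\gamma$ with $Q_{3\gamma}(L)=Q(L)$ and take $J=d+1$. Only the values $d<n$ need consideration, so a single $\varepsilon_0$ ensures (2). ∎

## 4 Applications to Classification

We now turn to Examples 1 and 2. Constants in this section may depend on $\alpha$ or $\theta$, but not on $n$, $\varepsilon$ or $T$.

### 4.1 Arbitrary Invertible Channels

Bisection suggests that finding a heavy class takes about $\ln n$ queries. One can do better. A constant number of moments locates the heavy groups among many groups, unless the light groups carry noticeable mass. In that case more queries are needed, but the light mass is then discarded for good.

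**Proposition 11.** *Fix $\theta\in(0,1)$. For each $n$ there is a continuous $\chi:\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,\theta/2]$ and to $1$ on $[\theta,\infty)$, such that a continuous scheme with $O(\ln n/\ln\ln n)$ queries determines $\chi(p_1),\dots,\chi(p_n)$.*

**Theorem 12.** *For every invertible $T$, both $\operatorname{CCdim}_T(L^\alpha)$ and $\operatorname{CCdim}_T(L^{0\text{-}1},\mathcal P_\theta)$ are $O(\ln n/\ln\ln n)$.*

*Proof.* For the abstain loss, put $\theta=1-\alpha$. Apply Theorem 4 with $f_y=e_y$, $\lambda_y(p)=\chi(p_y)$ and $s=\lfloor2/\theta\rfloor$. Distributions that agree on these weighted queries have the same classes of probability at least $\theta$, with the same probabilities. In both problems this determines $\operatorname{opt}$. ∎

For the identity channel, this is below the order $\ln n$ conjectured by Ramaswamy and Agarwal (2016, Section 4.3). We make no claim that it is tight for clean labels.

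### 4.2 Randomized Response and Strongly Private Channels

The earlier lower bounds show that each $p$ lies in a section of the simplex, of codimension at most $d$, on which one prediction stays optimal. For $L^{1/2}$, codimension $2$ always suffices: take a median $t$ of $p$, and fix $\sum_{y<t}p_y$ and $p_t$. Nor can one apply those bounds to a noise-corrected loss matrix, since that would demand calibration at distributions of observed labels that never occur. Theorem 9 also accounts for the cost of *finding* a suitable section.

**Theorem 13.** *Let $d$ be either $\operatorname{CCdim}_T(L^\alpha)$ or $\operatorname{CCdim}_T(L^{0\text{-}1},\mathcal P_\theta)$. There is a constant $c>0$ such that:*

1. *if $T$ is randomized response, then $d\ln(2d)\ge c(\ln n-\varepsilon)$;*
2. *if $T$ is any $\varepsilon$-private channel with $0<\varepsilon\le1$, then $d\ge c\min\{\ln n/\ln\ln n,\ \varepsilon^{-1/8}\}$.*

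Theorems 12 and 13 together give the following.

**Corollary 14.** *Both dimensions are $\Theta(\ln n/\ln\ln n)$ under randomized response with $0<\varepsilon\le0.99\ln n$, and under every invertible $\varepsilon$-private channel with $\varepsilon\le(\ln n)^{-8}$.*

### 4.3 A Private Channel with Smaller Dimension

Randomized response obeys the lower bound even under very weak privacy. One might therefore expect every channel with constant $\varepsilon$ to obey it. This is false.

**Theorem 15.** *For every $n$ there is a $(\ln29)$-private channel $T$ with*
$$\operatorname{CCdim}_T(L^{0\text{-}1},\mathcal P_{0.9})\le2\big\lceil\sqrt{8\ln n}\,\big\rceil.$$

The surrogate decodes the label one block of digits at a time. Once a block is decoded, its expected gradient is confined to a single direction, whatever the true label. The remaining directions can then be reused for the next block.

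## 5 Conclusion

Under strong label privacy, the outputs of a convex surrogate can be simulated by equally many adaptive expectation queries. Together with a converse for continuous schemes, this determines the CC dimension of the abstain loss under randomized response up to constant factors.

Three questions remain. First, our general upper bound needs continuous schemes, whereas the lower bound produces arbitrary ones. We have matched the two only for the problems of Section 4. Second, we have not determined the best dimension achievable by a private channel at a fixed $\varepsilon$. Third, our constructions use widely separated scales, and we have not studied their sample complexity. It would be useful to know whether the same dimensions are compatible with good regret bounds.

## 6 Proofs

### 6.1 Proof of Theorem 4

Write $\lambda_i=\bar\lambda_i\circ a$ as in Section 2.4. Let $w_i\ge0$ be a bounded smooth function on $\mathbb R^J$ that is positive exactly where $\bar\lambda_i>1/2$. Put
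$$b_l(u)=\sum_{i=1}^K i^{\,l}\,w_i(u)f_i,\qquad l\in[s].$$
We may assume the maps $c_j$ are bounded. Choose $G$ so that all entries of all $c_j$ and $b_l$ are at most $G-2$ in absolute value. Let $\mathcal C=[-G,G]^{J+s}$, and let $\tilde c_j$ be smooth and entrywise within $\delta\le1$ of $c_j$ on $[-G,G]^{j-1}$.

For $\omega>0$ and $(u,v)\in\mathcal C$, define
$$g=\frac12\sum_{j=1}^J\omega^ju_j^2+\frac12\omega^{J+1}\|v\|^2,\qquad h=\sum_{j=1}^J\omega^ju_j\,\tilde c_j(u_{<j})+\omega^{J+1}\sum_{l=1}^sv_l\,b_l(u).$$
Choose $B$ with $T^\top B=I$, and set $\phi=g\mathbf 1-Bh$, plus a constant that makes it nonnegative. Then $\psi=g\mathbf 1-h$ up to that constant.

*Convexity.* A term of $h$ with weight $\omega^j$ is linear in the coordinates of that weight, and otherwise involves only coordinates of larger weight. Multiply each row and column of the Hessian of $\phi_o$ by the inverse square root of the corresponding weight. The result is $I+O(\sqrt\omega)$, uniformly on $\mathcal C$. Hence every $\phi_o$ is strongly convex for small $\omega$.

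*The minimizer.* The partial derivatives of $p\cdot\psi$ are
$$\omega^j\big(u_j-\tilde c_j(u_{<j})\cdot p+O(\omega)\big)\quad\text{and}\quad\omega^{J+1}\big(v_l-b_l(u)\cdot p\big).$$
By the choice of $G$, the minimizer $(u(p),v(p))$ is interior for small $\omega$, so these derivatives vanish there. Take $\delta$ small and then $\omega$ small. By induction on $j$ and uniform continuity, $u(p)$ is as close as we like to $a(p)$, uniformly in $p$.

We can therefore ensure $|\bar\lambda_i(u(p))-\lambda_i(p)|<1/2$ for all $i$ and $p$. The set $\{i:w_i(u(p))>0\}$ then has at most $s$ elements and contains every $i$ with $\lambda_i(p)=1$. The equations $v_l(p)=b_l(u(p))\cdot p$ hold exactly. They form a Vandermonde system that determines $f_i\cdot p$ for every $i$ in this set. By hypothesis 2, distributions in $\mathcal P$ with the same minimizer have the same optimal predictions.

*Calibration.* The minimizer is continuous in $p$. Given a point of $\mathcal C$, choose $p'\in\mathcal P$ whose minimizer is nearest to it, and predict an element of $\operatorname{opt}(p')$.

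Consider a minimizing sequence for $p\in\mathcal P$ on which the prediction is a constant $t$. It converges to the minimizer for $p$. Any limit point $p''$ of the chosen distributions thus has the same minimizer as $p$, and satisfies $t\in\operatorname{opt}(p'')$. Hence $t\in\operatorname{opt}(p)$. Since there are finitely many predictions, calibration follows. ∎

### 6.2 Proof of Lemma 6

Let $\phi^0$ be convex on $\mathcal C\subseteq\mathbb R^d$, and let $\psi^0=T^\top\phi^0$ be calibrated with the map $\operatorname{pred}^0$. In this proof $\Lambda$ refers to $\psi^0$.

We claim there is $\tau>0$ such that, for $p\in\mathcal P$,
$$p\cdot\psi^0(u)\le\Lambda(p)+\tau\ \Longrightarrow\ \operatorname{reg}(p,\operatorname{pred}^0(u))\le\gamma. \tag{3}$$
Otherwise there are $p_i\to p\in\mathcal P$ and points $u_i$ with a common prediction $t\notin\operatorname{opt}(p)$ such that $p_i\cdot\psi^0(u_i)-\Lambda(p_i)\to0$. Since $p\le(1+o(1))p_i$ and $\psi^0\ge0$, every fixed $u$ satisfies
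$$p\cdot\psi^0(u_i)\le(1+o(1))\big(p_i\cdot\psi^0(u)+o(1)\big).$$
So $(u_i)$ is a minimizing sequence for $p$, contradicting calibration.

The function $\Lambda$ is lower semicontinuous, because $p'\ge(1-\delta)p$ implies $\Lambda(p')\ge(1-\delta)\Lambda(p)$. Also, a convex function has the same infimum on $\mathcal C$ as on its relative interior. By compactness of $\Delta_n$, some polytope $D$ in that relative interior contains a $(\tau/4)$-minimizer for every $p$.

Let $G$ be a Lipschitz constant for all $\phi^0_o$ on $D$, and let $\pi$ be Euclidean projection onto $D$. The function
$$\phi'_o(u)=\min_{v\in D}\big(\phi^0_o(v)+G\|u-v\|\big)$$
is convex and Lipschitz on $\mathbb R^d$. It equals $\phi^0_o$ on $D$, and is at least $\phi^0_o(\pi u)$ everywhere. Mollify it with uniform error at most $\tau/4$, and add a positive multiple of $\|u\|^2$ that is at most $\tau/4$ on $D$.

The resulting $\phi$ is regular and satisfies $p\cdot\psi^0(\pi u(p))\le\Lambda(p)+\tau$. By (3), we may take $\operatorname{pred}=\operatorname{pred}^0\circ\pi$. ∎

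### 6.3 Proof of Theorem 9

The procedure queries differences of loss vectors. If it made $J$ queries, Lemma 8 would place a $J\times J$ triangular matrix too close to a matrix of rank $d$.

We repeatedly use the inequalities
$$p\cdot\big(z(p)-z(p')\big)\le0\le p'\cdot\big(z(p)-z(p')\big). \tag{4}$$
Together with continuity of $z$, they also show that $\Lambda$ has gradient $z(p)$ along $\Delta_n$. Put
$$\sigma=\frac{\gamma}{2J},\qquad\beta=\frac{\gamma}{8J^3},\qquad\text{so that}\quad\frac\sigma J=4J\beta.$$

**Step 1: The state.** After queries $f_1,\dots,f_j$, let $S_j$ be the set of points of $X$ consistent with the answers, with $S_0=X$. Let $x_i^+$ and $x_i^-$ maximize and minimize $f_i$ on $S_{i-1}$, and put $\xi_i=x_i^+-x_i^-$. For $x\in S_j$ and $t\in[-1,1]^j$, define
$$P_j(x,t)=(1-2\sigma j)\,x+\sigma\sum_{i\le j}\big(x_i^++x_i^-+t_i\xi_i\big).$$
For $j\le J$, this point has the form $(1-\gamma)x+\gamma q$ with $q\in X$. Let $Y_j$ be the compact set of all these points. Since $S_j$ is convex and contains $S_{j+1}$ and $x_{j+1}^\pm$, we have $Y_{j+1}\subseteq Y_j$.

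Define the seminorms
$$r_j(v)=\max_{x,x'\in S_j}(x-x')\cdot v,\qquad s_j(v)=\sum_{i\le j}|\xi_i\cdot v|.$$
The first is nonincreasing in $j$ and the second is nondecreasing. Moreover,
$$(p-p')\cdot v\le r_j(v)+s_j(v)\qquad\forall p,p'\in Y_j. \tag{5}$$
The procedure maintains a point $p_j=P_j(x_j,t^j)$ with $\|t^j\|_\infty\le j/J$, starting from any $p_0\in X$. Write $z_j=z(p_j)$.

**Step 2: Moving to a new point.** *For $j<J$ and $x\in S_j$, there is $t$ with $\|t\|_\infty\le(j+1)/J$ such that $v=z(P_j(x,t))-z_j$ satisfies*
$$4J\beta\,s_j(v)\le r_j(v). \tag{6}$$

To see this, choose $t$ in that cube to maximize $\Lambda(P_j(x,t))-P_j(x,t)\cdot z_j$. First-order optimality gives $\sum_it_i\,\xi_i\cdot v=\frac{j+1}Js_j(v)$. By (4),
$$0\ge\big(P_j(x,t)-p_j\big)\cdot v\ge-r_j(v)+\frac\sigma J\,s_j(v),$$
which is (6).

**Step 3: The procedure.** At stage $j<J$, compute
$$D_j=\max_{p\in Y_j}\big[r_j(z(p)-z_j)-\beta\,s_j(z(p)-z_j)\big]\ \ge0.$$

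If $D_j=0$, output $u(p_j)$. To check this output, apply Step 2 to the true input $x\in S_j$. We get $r_j(v)\le\beta s_j(v)\le r_j(v)/(4J)$, so both seminorms of $v$ vanish. By (4) and (5), $P_j(x,t)\cdot v=0$. Thus $u(p_j)=u(P_j(x,t))$, as required.

If $D_j>0$, let $p_j'$ attain the maximum, and query $f_{j+1}=z(p'_j)-z_j$. With $\rho_{j+1}=r_j(f_{j+1})$, we have
$$\rho_{j+1}\ge D_j>0,\qquad s_j(f_{j+1})\le\rho_{j+1}/\beta. \tag{7}$$
Pick any $x_{j+1}\in S_{j+1}$. There is $x'\in S_j$ such that $P_{j+1}(x_{j+1},(t,0))=P_j(x',t)$ for all $t$. Apply Step 2 to $x'$, and let $p_{j+1}$ be the resulting point.

It remains to rule out that $J$ queries are made. Suppose they are.

**Step 4: Later moves are short.** Fix $j<J$, write $\rho=\rho_{j+1}$, and put
$$\mu=\max_{j\le l<J}r_l(z_{l+1}-z_l).$$
For $j\le l\le J$, summing (6) over the moves gives $s_j(z_l-z_j)\le\mu/(4\beta)$. Since $p_l\in Y_j$, the definition of $D_j$ gives $r_j(z_l-z_j)\le D_j+\mu/4$. By the triangle inequality, $\mu\le2D_j+\mu/2$, so $\mu\le4\rho$. Hence
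$$r_j(z_J-z_j)\le2\rho,\qquad s_j(z_J-z_j)\le\rho/\beta.$$
By (7), the corresponding bounds for $z_J-z(p_j')$ are $3\rho$ and $2\rho/\beta$. Now (4) and (5) give
$$p_J\cdot(z_j-z_J)+p_J\cdot\big(z(p'_j)-z_J\big)\le5\rho+3\rho/\beta\le4\rho/\beta. \tag{8}$$

**Step 5: The rank contradiction.** Define $A\in\mathbb R^{J\times J}$ by $A_{il}=\xi_i\cdot f_l/\rho_l$. Its diagonal entries are $1$. For $i>l$ we have $A_{il}=0$, because $f_l$ is constant on $S_{i-1}$. Thus $\det A=1$. By (7), each column has $\ell_1$ norm at most $1+1/\beta$, so the operator norm of $A$ is at most $\Gamma=J/\beta=8J^4/\gamma$.

Let $W$ be the Jacobian of $\psi$ at $u(p_J)$. Apply Lemma 8 at $p_J$ to both $u(p_j)$ and $u(p'_j)$, and use (8). This gives
$$\left|A_{i,j+1}-\frac{\xi_i\cdot W\big(u(p'_j)-u(p_j)\big)}{\rho_{j+1}}\right|\le\frac{4\eta}{\beta}.$$
So $A$ is within $4\eta\Gamma$, in operator norm, of a matrix of rank at most $d$. Multiplying the singular values of $A$,
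$$1\le\Gamma^d(4\eta\Gamma)^{J-d}=\Gamma^J(4\eta)^{J-d},$$
which contradicts (2). ∎

### 6.4 Proof of Proposition 11

Let $r=\lfloor2/\theta\rfloor$ and let $B\ge2$ be an integer. Place the labels at distinct leaves of a $B$-ary tree of depth $h=\lceil\log_Bn\rceil$. Write $m_v$ for the probability of the labels below node $v$, and $v1,\dots,vB$ for its children.

Call $v$ *heavy* if $m_v\ge\theta/2$. There are at most $r$ heavy nodes at each depth. Let $\operatorname{light}(v)$ be the total mass of the children of $v$ that are not heavy. The non-heavy children of heavy nodes have disjoint sets of leaves, so
$$\sum_{v\text{ heavy}}\operatorname{light}(v)\le1. \tag{9}$$

For $c\in[B]$, define
$$U_{vc}=\min_{H\subseteq[B]\setminus\{c\},\ |H|\le r}\ \sum_{b=1}^Bm_{vb}\prod_{i\in H}\Big(\frac{b-i}{c-i}\Big)^2.$$
This is a continuous function of the moments $\sum_bb^jm_{vb}$, $0\le j\le2r$. The term $b=c$ and the choice $H=\emptyset$ show that $m_{vc}\le U_{vc}\le m_v$. Taking $H$ to be the heavy children other than $c$ gives
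$$U_{vc}\le m_{vc}+B^{2r}\operatorname{light}(v). \tag{10}$$

Choose thresholds $\theta/2=\theta_0<\dots<\theta_{2h+1}=\theta$. Let $\chi_i$ rise linearly from $0$ at $\theta_i$ to $1$ at $\theta_{i+1}$, and be constant on either side. For $l=0,\dots,h-1$ in turn, list the following weighted queries:

- the $2r+1$ moments of each node $v$ at depth $l$, with weight $\chi_{2l}(m_v)$;
- then the mass $m_{vc}$ of each child of each such $v$, with weight $\chi_{2l+1}(U_{vc})$.

We check the hypothesis of Lemma 5. The moments of the root always have weight $1$. If $\chi_{2l+1}(U_{vc})>0$, then $m_v\ge\theta_{2l+1}$, so the moments of $v$ have weight $1$ and determine $U_{vc}$. If $\chi_{2l+2}(m_{vc})>0$, then $U_{vc}\ge\theta_{2l+2}$, so the query $m_{vc}$ has weight $1$. Thus, for two distributions that agree on the earlier queries, each weight is either zero at both or equal at both. The same argument shows that agreement on all the queries determines $\chi_{2h}(p_y)$ for every $y$. We take $\chi=\chi_{2h}$.

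Only heavy nodes $v$ contribute weight, and $\chi_i(U)\le2U/\theta$. By (9) and (10), the total weight is at most
$$S=hr(2r+1)+\frac2\theta\big(h+B^{2r+1}\big).$$
With $B=\lceil(\ln n)^{1/(2r+2)}\rceil$, this is $O(\ln n/\ln\ln n)$. Lemma 5 completes the proof. ∎

### 6.5 Proof of Theorem 13

Assume $d$ is finite. Choose $\theta'\in[2/3,1)$ larger than $\theta$ or $1-\alpha$, as appropriate, and put $\gamma=(1-\theta')/2$. On $\mathcal P_{\theta'}$, every prediction other than the dominant class has regret bounded away from zero. Lemma 6 therefore gives a regular surrogate on $\mathbb R^d$ such that
$$u(p)\ne u(p')\quad\text{whenever }p_y\ge\theta',\ p'_{y'}\ge\theta',\ y\ne y'. \tag{11}$$

We show that if $M\in[n]$ and $X_M$ is $\eta$-blurred with $\eta<\gamma^2/(4d)^8$, then
$$n<4M(6d/\gamma)^{3d}. \tag{12}$$
Suppose not, and put $\delta=\gamma/(3d)$.

**An adversary.** We answer up to $3d$ queries as follows. After $j$ queries we keep a set $Y$ of at least $n(\delta/2)^j\ge4M$ labels. For each $y\in Y$ we keep a distribution
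$$x_y=(1-\delta)^je_y+\big(1-(1-\delta)^j\big)q_y,\qquad q_y\in X_M,$$
that is consistent with all answers so far. The average of the $x_y$ over any $M$ distinct labels lies in $X_M$. Initially $Y=[n]$.

Given a query $f$, sort $Y$ by $f\cdot x_y$. Let $x^+$ and $x^-$ be the averages of the $x_y$ over the top $M$ and bottom $M$ labels, and discard those $2M$ labels. Each remaining value $f\cdot x_y$ lies in the interval $[f\cdot x^-,f\cdot x^+]$.

As $w$ runs over the segment from $x^-$ to $x^+$, the value $f\cdot((1-\delta)x_y+\delta w)$ sweeps out a subinterval of relative length $\delta$. By averaging, some value is attainable for at least a $\delta$ fraction of the remaining labels. (If the interval is a point, all of them attain it.) Answer with that value, keep those labels, and replace each $x_y$ by the corresponding mixture.

The new distributions are convex combinations of the old ones, so they respect the earlier answers. At least $\delta(|Y|-2M)\ge\delta|Y|/2$ labels remain.

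**The contradiction.** Run the procedure of Theorem 9, with $X=X_M$ and $J=2d$, against this adversary. Let $u$ be its output and $W$ the Jacobian of $\psi$ at $u$. Ask the $d$ columns of $W$ as further queries.

Let $\bar x\in X_M$ be an average of $M$ of the final distributions $x_y$. All answers are correct for $\bar x$, so $u=u((1-\gamma)\bar x+\gamma q)$ for some $q\in X_M$. Since $W^\top x_y=W^\top\bar x$, we obtain
$$W^\top\big((1-\gamma)x_y+\gamma q\big)=0\qquad\forall y\in Y.$$
Thus $u$ is the minimizer for each of these distributions. The one indexed by $y$ gives $y$ probability at least $(1-\gamma)(1-\delta)^{3d}\ge(1-\gamma)^2\ge\theta'$. This contradicts (11), and proves (12).

For part 1, take $M=\lceil e^\varepsilon(4d)^8/\gamma^2\rceil$. If $M>n$, then (12) holds trivially. In either case, taking logarithms gives $\ln n-\varepsilon=O(d\ln(2d))$.

For part 2, either $e^\varepsilon-1\ge\gamma^2/(4d)^8$, which gives $d=\Omega(\varepsilon^{-1/8})$, or (12) holds with $M=1$. ∎

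### 6.6 Proof of Theorem 15

Let $b=\lceil\sqrt{8\ln n}\rceil$. The greedy Gilbert–Varshamov construction gives a code $\mathcal K\subseteq\{\pm1\}^b$ with at least $e^{b/8}$ words and minimum distance at least $b/4$. Thus
$$c\cdot(c'-c)/b\le-1/2\qquad\text{for distinct }c,c'\in\mathcal K. \tag{13}$$
Identify the labels with distinct sequences $y=(y^1,\dots,y^b)\in\mathcal K^b$.

**The channel.** Draw $k,i,j\in[b]$ independently and uniformly. With probability $7/8$ let $(a,a')=(y^k_i,y^k_j)$, and otherwise draw $(a,a')$ uniformly from $\{\pm1\}^2$. Output $o=(k,\zeta)$, where $\zeta=(i,j,a,a')$. Likelihood ratios are at most $(7/8+1/32)/(1/32)=29$.

**One block.** For $c\in\mathcal K$, define a value $A_\zeta(c)=-ac_i$ and a slope
$$g_\zeta(c)=\frac{c}{16b}+\begin{cases}4c/b&\text{if }c_i\ne a,\\-c_ie_i&\text{if }c_i=a,\ c_j=a',\\4c/b-c_je_j&\text{if }c_i=a,\ c_j\ne a'.\end{cases}$$
For $c'\ne c$, the inner product of the case term with $c'-c$ is at most $-2$ in the first case, equal to $A_\zeta(c')-A_\zeta(c)$ in the second, and at most $0$ in the third, where $A_\zeta(c)=-1$. Hence
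$$g_\zeta(c)\cdot(c'-c)\le A_\zeta(c')-A_\zeta(c)-1/32. \tag{14}$$

Suppose the true block agrees with $c$ in a fraction $\nu$ of positions, and $(a,a')$ is truthful. Averaging over $i$ and $j$, the case term has mean $(4-4\nu^2-\nu)\,c/b$. This coefficient is $-1$ when $\nu=1$, and always lies in $[-1,4]$. For uniform $(a,a')$, the mean is $\frac52c/b$. Therefore, if the true block equals $c$ with probability at least $0.9$,
$$\mathbb E\,g_\zeta(c)=\kappa\,c/b,\qquad-1\le\kappa\le\tfrac1{16}+\tfrac78(-0.9+0.4)+\tfrac18\cdot\tfrac52=-\tfrac1{16}. \tag{15}$$

**Combining the blocks.** We choose $\lambda>0$ small, then $\Gamma$ large, then $\omega>0$ small. Implied constants may depend on $b$ and on parameters already chosen. Put $\tau_k(y)=\sum_{l>k}\lambda^ly^l$, and embed the labels in $\mathbb R^b\times\mathbb R^b$ by
$$u_y=\Big(\tau_0(y),\ \big(-y^k\cdot\tau_k(y)\big)_{k\in[b]}\Big).$$
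For $g\in\mathbb R^b$, define
$$E_{k,y}(g)=\Big(g,\ \frac{g\cdot y^k}{b}\,e_k\Big),\qquad\Pi_{k,y}(g)=g-\frac{g\cdot y^k}{b}\,y^k,\qquad N_{k,y}=E_{k,y}(y^k/b).$$
If $y$ and $y'$ first differ in block $l$, direct substitution gives
$$E_{k,y}(g)\cdot(u_{y'}-u_y)=\begin{cases}\lambda^l\big(g\cdot(y'^l-y^l)+O(\lambda\|g\|)\big)&\text{if }l\le k,\\ \Pi_{k,y}(g)\cdot\big(\tau_k(y')-\tau_k(y)\big)&\text{if }l>k.\end{cases} \tag{16}$$
In particular, for small $\lambda$, (13) gives
$$N_{k,y}\cdot(u_{y'}-u_y)\ \begin{cases}=0&\text{if }k<l,\\ \le-\lambda^l/4&\text{if }k=l,\\ =O(\lambda^l)&\text{if }k>l.\end{cases} \tag{17}$$

For $o=(k,\zeta)$, prescribe the following value and slope at $u_y$:
$$V_o(y)=\lambda^kA_\zeta(y^k)+\Pi_{k,y}\big(g_\zeta(y^k)\big)\cdot\tau_k(y),\qquad G_o(y)=E_{k,y}\big(g_\zeta(y^k)\big)+\sum_{r<k}\Gamma^{k-r}N_{r,y}.$$
We claim that
$$G_o(y)\cdot(u_{y'}-u_y)\le V_o(y')-V_o(y)\qquad\forall y\ne y'. \tag{18}$$
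Let $l$ be the first block where $y$ and $y'$ differ.

- If $l>k$, equality holds by (16) and (17).
- If $l=k$, the slack $\lambda^k/32$ from (14) exceeds the errors, which are $O(\lambda^{k+1})$.
- If $l<k$, the left side is at most $\lambda^l\big(-\Gamma^{k-l}/4+O(\Gamma^{k-l-1})\big)$ and the right side is $O(\lambda^l)$. So (18) holds for large $\Gamma$.

On $\mathcal C=\operatorname{conv}\{u_y\}$, define the convex function
$$\phi_o(u)=\omega^k\max_y\big[V_o(y)+G_o(y)\cdot(u-u_y)\big],$$
plus a constant that makes it nonnegative. By (18), $\omega^kG_o(y)$ is a subgradient of $\phi_o$ at $u_y$.

**Calibration.** Let $p_y\ge0.9$. By (15) and linearity of $E_{k,y}$, the function $p\cdot\psi$ has at $u_y$ the subgradient
$$\frac1b\sum_{k=1}^b\omega^k\Big(\kappa_kN_{k,y}+\sum_{r<k}\Gamma^{k-r}N_{r,y}\Big),\qquad\kappa_k\in[-1,-\tfrac1{16}].$$
Take its inner product with $u_{y'}-u_y$, where $y'$ first differs from $y$ in block $l$. By (17), the terms with $k<l$ vanish. The term $k=l$ contributes at least $\omega^l\lambda^l/(64b)$, and the later terms contribute $O(\omega^{l+1}\lambda^l)$.

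For small $\omega$, the inner product is thus positive for every $y'\ne y$. Hence the points $u_y$ are distinct, and $u_y$ is the unique minimizer of $p\cdot\psi$ on $\mathcal C$. Every minimizing sequence converges to $u_y$, so predicting the label of the nearest embedded point gives calibration on $\mathcal P_{0.9}$. ∎
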